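# Replicable Learning of Rotation-Invariant Large-Margin Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every rotation-invariant class of Lipschitz functions that can be learned with some margin can be learned replicably with any larger margin, and we determine the worst-case cost. Let $v$ be the largest number of points that the class shatters with margin $\tau/2$. We give a $\rho$-replicable algorithm that learns distributions of margin $\tau$ to error $\epsilon$ from $\widetilde O(v^4\tau^{-4}\epsilon^{-1}\rho^{-2})$ samples, in any ambient dimension. Kalavasis, Karbasi, Larsen, Velegkas and Zhou (ICML 2024) obtained dimension-independent replicability for halfspaces. Our theorem also covers, for example, norm-bounded deep networks of arbitrary width. We then prove that, at constant margin, the bound is optimal in $v$, $\epsilon$ and $\rho$ simultaneously, up to logarithmic factors. The worst-case cost of replicability is therefore quartic, whereas for halfspaces it is at most quadratic. The same arguments show that the worst-case costs of private and of online learning are $\widetilde\Theta(v^2)$. If rotations are replaced by signed permutations of the coordinates, the cost of replicability can be exponential.

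## 1 Introduction

A scientific finding is credible when an independent team, working with its own data, arrives at the same result. Impagliazzo, Lei, Pitassi and Sorrell [ILPS22] turned this standard into a property of learning algorithms.

**Definition 1.1 (Replicability [ILPS22]).** An algorithm $\mathcal A$ that uses $n$ samples and a random string $r$ is $\rho$-replicable if, for every distribution $\mathcal D$,
$$\Pr_{S,S'\sim\mathcal D^n,\ r}[\mathcal A(S,r)\ne\mathcal A(S',r)]\le\rho .$$

Even thresholds on an interval cannot be learned under this definition [BGH+23], so some assumption on the data is needed. Kalavasis et al. [KKLVZ24] showed that, for halfspaces, a margin makes the replicable sample complexity independent of the dimension. Margins also give dimension-independent bounds for kernel machines, intersections of halfspaces and neural networks. We ask whether all such bounds survive the requirement of replicability. Write $B^d$ for the Euclidean unit ball.

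**Definition 1.2 (Large-Margin Classes).** Let $\mathcal F$ be a class of 1-Lipschitz functions $B^d\to\mathbb R$.

- A labeled sequence, or a distribution over $B^d\times\{\pm1\}$, has *margin* $\tau$ if some $f\in\mathcal F$ satisfies $yf(x)\ge\tau$ on all of its examples.
- The *margin dimension* $\mathrm{VC}_\tau(\mathcal F)$ is the largest size of a set of points all of whose labelings have margin $\tau$.
- The class is *rotation-invariant* if $f\circ U\in\mathcal F$ for all $f\in\mathcal F$ and $U\in O(d)$.

For a classifier $h$, put $\mathrm{err}(h)=\Pr_{\mathcal D}[h(x)\ne y]$, and let $\mathrm{opt}_\tau=\inf_{f\in\mathcal F}\Pr_{\mathcal D}[yf(x)<\tau]$. The margin dimension is at most the fat-shattering dimension. It governs ordinary learning: at constant confidence, distributions of margin $\tau$ are learned to error $\epsilon$ with $\Theta(\mathrm{VC}_\tau/\epsilon)$ samples [AHHM21, ACSZ23]. Rotation invariance says that the class has no preferred coordinate system. Each of the examples above has this property when its size is measured in Euclidean or Frobenius norms.

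The approach of [KKLVZ24] rests on a property of halfspaces: a random projection of the data is still separated by the projection of the normal vector. A general class has no normal vector to project. The general theory does not help either. Margin problems are *partial* concept classes, and for these even Littlestone dimension one does not imply private learnability [Sep26]. Table 1.1 compares earlier bounds with ours.

**Table 1.1.** Dimension-independent bounds, without logarithmic factors. Here $v=\mathrm{VC}_{\tau/2}(\mathcal F)$ and $\alpha$ is the privacy parameter. The lower bounds are for the worst class, at $\tau=1/8$.

| Class | Requirement | Upper bound | Lower bound |
|---|---|---|---|
| **Prior Work** | | | |
| Halfspaces [KKLVZ24] | replicable | $\tau^{-4}\epsilon^{-1}\rho^{-2}$ | |
| Halfspaces [NUZ20] | private | $\tau^{-2}\epsilon^{-1}\alpha^{-1}$ | |
| **This Work** | | | |
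| Any rotation-invariant class | replicable | $v^4\tau^{-4}\epsilon^{-1}\rho^{-2}$ | $v^4\epsilon^{-1}\rho^{-2}$ |
| Any rotation-invariant class | private | $v^2\tau^{-2}\epsilon^{-1}\alpha^{-1}$ | $v^2$ |
| Any rotation-invariant class | online (mistakes) | $v^2\tau^{-2}$ | $v^2$ |

### 1.1 Our Contribution

Throughout, $\widetilde O$ and $\widetilde\Omega$ hide factors polylogarithmic in the parameters, including $1/\delta$. They never hide a dependence on $d$. Our first result is proved in Section 3.

**Theorem 1.3 (Replicable Algorithm 1).** Fix $\epsilon,\rho,\delta\in(0,1)$ and $0<\eta<\tau\le1$. Let $\mathcal F$ be rotation-invariant with $\mathrm{VC}_{\tau-\eta}(\mathcal F)\le v$ for an integer $v\ge1$. There is a $\rho$-replicable algorithm that takes
$$n=\widetilde O\big(v^4\eta^{-4}\epsilon^{-1}\rho^{-2}\big)$$
samples from any distribution $\mathcal D$ and, with probability at least $1-\delta$, outputs $h$ with
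$$\sqrt{\mathrm{err}(h)}\le\sqrt{\mathrm{opt}_\tau}+\sqrt\epsilon .$$
In particular, $\mathrm{err}(h)\le\epsilon$ when $\mathcal D$ has margin $\tau$.

The proof does not require the projected sample to be fitted by any one function. A projection to $\widetilde O(v/\eta^2)$ dimensions acts almost as a rotation on each set of $O(v)$ sample points, with a different rotation for each set. By invariance, every small subset of the projected sample has a margin. This suffices for weak learning, and boosting then produces a classifier with a short description.

The argument also applies directly to algorithms. Let $\mathcal A$ be a learner that uses $m$ examples. For a sequence $T$ of $m+1$ labeled points, let $e(T)$ be the probability that $\mathcal A$, trained on the first $m$, mislabels the last. Call $\mathcal A$ *equivariant* if $e(T)$ is unchanged when one orthogonal map is applied to all the points. Examples include nearest neighbors, kernel methods with radial or dot-product kernels, and gradient descent on fully connected networks from a Gaussian initialization [Ng04, LZA21]. Let $e_\eta(T)$ be the supremum of $e$ over the sequences obtained by moving each point of $T$ by at most $\eta$ within $B^d$.

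**Theorem 1.4 (Equivariant Algorithms).** Fix $\epsilon,\rho,\eta\in(0,1)$. For every equivariant learner that uses $m$ examples, there is a $\rho$-replicable learner that uses $\widetilde O(m^4\eta^{-4}\epsilon^{-2}\rho^{-2})$ examples and whose expected error on every $\mathcal D$ is at most $\mathbf E_{T\sim\mathcal D^{m+1}}[e_\eta(T)]+\epsilon$.

For halfspaces in high dimension, $v=\Theta(\tau^{-2})$, and the best bound of [KKLVZ24] is quadratic in $v$. One might expect the same in general. We show in Section 4 that the fourth power is necessary.

**Theorem 1.5 (Matching Lower Bound).** For all sufficiently large $v$ and all $d\ge v$, there is a rotation-invariant class $\mathcal F$ on $B^d$, with $\mathrm{VC}_\gamma(\mathcal F)\le v$ for every $\gamma>0$, for which the following holds. Let $\epsilon\le1/4$ and $\delta\le\rho\le1/12$. Every $\rho$-replicable algorithm that learns all distributions of margin $1/8$ to error $\epsilon$ with probability $1-\delta$ needs
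$$\Omega\!\left(\frac{v^4}{\epsilon\rho^2\log^2v}\right)$$
samples.

The same construction shows that symmetry among the coordinates cannot replace rotation invariance.

**Theorem 1.6 (Permutations Do Not Suffice).** For all sufficiently large $d$, there is a class on $B^d$ that is invariant under signed permutations of the coordinates and has $\mathrm{VC}_\gamma=O(\log d)$ for every $\gamma>0$, but for which the task of Theorem 1.5 needs $\Omega(d^2\epsilon^{-1}\rho^{-2})$ samples.

**Private and Online Learning.** Both sides of the argument carry over to two related models (Section 5).

**Theorem 1.7 (Privacy and Mistake Bounds).** Under the assumptions of Theorem 1.3, the following hold for data of margin $\tau$.

1. For $\alpha\le1$, there is an $(\alpha,0)$-differentially private learner with sample complexity $\widetilde O(v^2\eta^{-2}\epsilon^{-1}\alpha^{-1})$.
2. There is an online learner that makes $\widetilde O(v^2\eta^{-2})$ mistakes.

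At $\tau=1/8$ and $\eta=1/16$, the exponent of $v$ is optimal in both statements. In the first, this remains true for $n$-sample learners that are only $(1,n^{-C})$-private, where $C$ is a large constant.

**Neural Networks.** Consider ReLU networks $x\mapsto W_L\sigma(\cdots\sigma(W_1x))$ of arbitrary widths, normalized so that $\|W_j\|_F\le1$ for all $j$. These functions are 1-Lipschitz and form a rotation-invariant class. Their Rademacher complexity on $m$ points of $B^d$ is $O(\sqrt{L/m})$ [GRS18, Theorem 1]. On a set shattered with margin $\gamma$ it is at least $\gamma$, so $\mathrm{VC}_\gamma=O(L/\gamma^2)$.

Hence these networks can be learned replicably from $\widetilde O(L^4\tau^{-12}\epsilon^{-1}\rho^{-2})$ samples and privately from $\widetilde O(L^2\tau^{-6}\epsilon^{-1}\alpha^{-1})$ samples. Neither bound depends on the input dimension or on the widths.

Our results concern sample complexity. The general algorithm is improper, and its running time is exponential in $v^2/\eta^2$. We do not claim that the dependence on the margin is optimal, and for halfspaces the specialized bounds are better.

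### 1.2 Related Work

The outline of Algorithm 1 is to project with shared randomness, form a finite class and select from it replicably. This outline comes from Algorithm 3 of [KKLVZ24], which builds on the private learner of [NUZ20]. A random finite class of this kind is a probabilistic representation in the sense of [BNS13]. Boosting a one-inclusion predictor is the method of [AHHM21] for compressing partial classes. Our addition is that this method needs only small subsets to be realizable, and that symmetry provides this after a projection.

**Replicability.** Bun et al. [BGH+23] related replicability to privacy and learned a finite class $\mathcal H$ with sample complexity quadratic in $\log|\mathcal H|$. In the realizable case, Larsen et al. [LMPS26] proved a lower bound of nearly $(\log|\mathcal H|)^{3/2}$, and Zhang [Zha26] determined the optimal rate. These bounds are stated in terms of cardinality. Theorem 1.5 needs a class that is hard although its margin dimension is small, even after it is closed under rotations.

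Our use of isoperimetry follows Hopkins et al. [HIKLY24]. Lower bounds from data processing inequalities appear in [Mem26]. Our hard examples, which are informative through their pairwise overlaps, are similar in spirit to those of Brown et al. [BBFST21].

**Large-Margin Classes.** Arriaga and Vempala [AV06] introduced learning by random projection and applied it to several geometric classes. Bassily, Mohri and Suresh [BMS22a] gave private margin guarantees for linear classifiers, shift-invariant kernels and sigmoid networks. Their network bound depends on the size of the network, and they asked whether this dependence can be removed [BMS22b]. The application above removes it for ReLU networks.

For total classes, finite Littlestone dimension characterizes private learning [ABLMM22, MY26]. This does not give dimension-independent bounds here, because every extension of large-margin halfspaces to a total class has Littlestone dimension growing with $d$ [BHHLT25]. Ashlagi et al. [ALMW26] study margins in metric and Banach spaces.

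## 2 The Main Tool: Locally Isometric Projections

We regard $\mathbb R^k$ as the span of the first $k$ coordinates of $\mathbb R^d$. Given integers $m,N\ge1$ and $\eta,\delta\in(0,1)$, set
$$k=\big\lceil C_0\,\eta^{-2}\big(m\ln(2N)+\ln(1/\delta)\big)\big\rceil$$
for a large constant $C_0$. Draw $A\in\mathbb R^{k\times d}$ with independent $\mathcal N(0,1/k)$ entries. If $k\ge d$, take $k=d$ and $A=I$ instead.

Fix an $(\eta/2)$-net $\mathcal Z\subset B^k$ of size at most $(5/\eta)^k$. Define $\psi(x)$ by projecting $Ax$ onto $B^k$ and rounding to a nearest point of $\mathcal Z$.

**Lemma 2.1 (Local Isometry).** Fix $x_1,\dots,x_N\in B^d$. With probability at least $1-\delta$, for every $I\subseteq[N]$ with $|I|\le m+1$, there is $U_I\in O(d)$ such that $\|\psi(x_i)-U_Ix_i\|\le\eta$ for all $i\in I$.

Now let $\mathcal F,\tau,\eta,v$ be as in Theorem 1.3, and take $m=3v$. For $T\in(\mathcal Z\times\{\pm1\})^m$, let $g_T:\mathcal Z\to\{\pm1\}$ be the one-inclusion predictor for margin $\tau-\eta$ (Proposition A.2). With $J=\lceil18\ln(2N)\rceil$, define
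$$\mathcal H_A=\Big\{x\mapsto\mathrm{maj}\big(g_{T_1}(\psi(x)),\dots,g_{T_J}(\psi(x))\big)\ :\ T_1,\dots,T_J\in(\mathcal Z\times\{\pm1\})^m\Big\}.$$
This family does not depend on the data, and
$$\ln|\mathcal H_A|\le\Gamma(N,\delta):=Jm\ln(2|\mathcal Z|)=O\Big(v^2\eta^{-2}\ln^3\frac{5N}{\eta\delta}\Big).\tag{2.1}$$

**Lemma 2.2 (Representing a Sample).** Fix $N$ labeled points with margin $\tau$. With probability at least $1-\delta$ over $A$, some $h\in\mathcal H_A$ labels all of them correctly.

**Lemma 2.3 (Representing a Distribution).** Suppose $\epsilon N\ge\Gamma(N,\delta)+\ln(1/\delta)$. For every $\mathcal D$, with probability at least $1-2\delta$ over $A$, some $h\in\mathcal H_A$ has $\mathrm{err}(h)\le\mathrm{opt}_\tau+2\epsilon$.

By (2.1), the hypothesis of Lemma 2.3 holds for some $N=\mathrm{poly}(v/(\eta\epsilon\delta))$. The three lemmas are proved in Appendix B.

## 3 Replicably Learning Rotation-Invariant Classes: Algorithm 1

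We need a replicable way to select from a finite class. The next lemma is a variant of the finite-class learners of [BGH+23, Zha26]. Its proof is in Appendix C. We write $\mathrm{err}_S$ for the empirical error.

**Lemma 3.1 (Replicable Selection).** Let $\mathcal H$ be finite, $\lambda=2\epsilon^{-1/2}\ln(4|\mathcal H|/\delta)$ and $n\ge400\lambda^2/\rho^2$. Let $\mathtt{Select}(\mathcal H,\epsilon,\rho,\delta)$ draw $S\sim\mathcal D^n$ and use correlated sampling to output $h$ with law
$$P_S(h)\propto\exp\big(-\lambda\sqrt{\mathrm{err}_S(h)}\big).$$
Then $\mathtt{Select}$ is $\rho$-replicable. With probability at least $1-\delta$, its output satisfies $\sqrt{\mathrm{err}(h)}\le\min_{h'\in\mathcal H}\sqrt{\mathrm{err}(h')}+\sqrt\epsilon$.

**Description of Algorithm 1.** The shared random string determines a finite family of classifiers. The data are used only to choose one of them.

> **Algorithm 1: Replicable Rotation-Invariant Classes**
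>
> 1. Choose $N=\mathrm{poly}(v/(\eta\epsilon\delta))$ satisfying the hypothesis of Lemma 2.3 with parameters $\epsilon/8$ and $\delta/4$.
> 2. Draw $A$ as in Section 2, with parameters $m=3v$, $N$, $\eta$ and $\delta/4$. (shared randomness)
> 3. Form $\mathcal H_A$.
> 4. Return $\mathtt{Select}(\mathcal H_A,\epsilon/4,\rho,\delta/2)$. (shared randomness)

**Correctness of Algorithm 1.** By Lemma 2.3, with probability at least $1-\delta/2$, the family contains a classifier of error at most $\mathrm{opt}_\tau+\epsilon/4$. Given this, Lemma 3.1 shows that with probability at least $1-\delta/2$,
$$\sqrt{\mathrm{err}(h)}\le\sqrt{\mathrm{opt}_\tau+\epsilon/4}+\sqrt\epsilon/2\le\sqrt{\mathrm{opt}_\tau}+\sqrt\epsilon .$$

**Replicability of Algorithm 1.** Two executions use the same $A$ and therefore the same family. Lemma 3.1 applies to each fixed family and every distribution, whether or not the distribution has a margin.

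**Sample Complexity & Running Time of Algorithm 1.** The algorithm uses $O(\epsilon^{-1}\rho^{-2}\ln^2(8|\mathcal H_A|/\delta))$ samples. By (2.1), this is $\widetilde O(v^4\eta^{-4}\epsilon^{-1}\rho^{-2})$, which proves Theorem 1.3. Given a routine that decides whether $3v+1$ labeled points have margin $\tau-\eta$, the running time is $O(ndk)+n\exp(\widetilde O(v^2/\eta^2))$. ∎

**Proof of Theorem 1.4.** Construct $\psi$ with the given $m$ and $\eta$, with $N=m+1$ and with $\delta=\epsilon/4$. Draw the coins $r$ of $\mathcal A$ from the shared randomness, and let
$$\mathcal H=\{\mathcal A(T',r)\circ\psi\ :\ T'\in(\mathcal Z\times\{\pm1\})^m\}.$$
Then $\ln|\mathcal H|=\widetilde O(m^2/\eta^2)$.

Let $T\sim\mathcal D^{m+1}$. By Lemma 2.1, except with probability $\epsilon/4$, some orthogonal image of $\psi(T)$ is an $\eta$-perturbation of $T$. In that case equivariance gives $e(\psi(T))\le e_\eta(T)$. Hence
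$$\mathbf E\min_{h\in\mathcal H}\mathrm{err}(h)\le\mathbf E\,e(\psi(T))\le\mathbf E\,e_\eta(T)+\epsilon/4 .$$
Run $\mathtt{Select}(\mathcal H,(\epsilon/6)^2,\rho,\epsilon/4)$. When it succeeds, it adds at most $\epsilon/3+\epsilon^2/36\le\epsilon/2$ to the error. Its failures add at most $\epsilon/4$ in expectation. ∎

## 4 A Matching Lower Bound

A *partial concept* on a set $X$ is a map $c:X\to\{-1,0,1\}$, where $0$ means undefined. A class shatters a set if it realizes every $\pm1$ labeling of that set. A distribution is realizable if some concept satisfies $c(x)=y$ almost surely.

We first build a partial class of VC dimension at most $w$ whose replicable sample complexity is nearly $(w\log|X|)^2$. We then embed it in the sphere so that closing under rotations adds only $O(\log|X|)$ to the dimension, up to a constant factor. Taking both $w$ and $\log|X|$ of order $v$ gives the fourth power.

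**Description of the Hard Class.** Let $q$ be a prime, and let $\Pi$ be the point set of the projective plane of order $q$. The plane has $q^2+q+1$ lines. Each line contains $q+1$ points, each point lies on $q+1$ lines, and any two lines meet.

Set $b=\lceil2\ln(10(q+1))\rceil$. A *block* is a vector in $\{-1,0,1\}^b$. It is *legal* if more than half of its entries are nonzero. The domain $X$ consists of a special element $\star$ and all triples $(j,a,u)$, where $j\in[w]$, $a$ is a line, and $u=(u_p)_{p\in a}$ is a tuple of legal blocks. Thus
$$\ln|X|=O(q\log q+\log w).\tag{4.1}$$

For $\theta\in\mathbb R^{[w]\times\Pi\times[b]}$, define a partial concept $c_\theta$ as follows, with the convention $\mathrm{sgn}(0)=1$.

- Set $c_\theta(\star)=1$.
- Set $c_\theta(j,a,u)=y$ if every nonzero entry $u_{p,i}$ equals $y\cdot\mathrm{sgn}(\theta_{j,p,i})$.
- If neither sign $y$ works, set $c_\theta(j,a,u)=0$.

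The class $\mathcal C_{w,q}=\{c_\theta\}$ has VC dimension at most $w$. To see this, take two triples $(j,a,u)$ and $(j,a',u')$ with the same $j$. Their lines share a point $p$, and the legal blocks $u_p,u'_p$ share a nonzero position $i$. Whenever both labels are defined, their product is $u_{p,i}u'_{p,i}$. So a shattered set contains at most one triple for each $j$. It cannot contain $\star$.

**The Hard Distributions.** Let $\phi(t)$ be $5\pi t$ clipped to $[-\pi/2,\pi/2]$. For $\epsilon\le1/4$, a sample from $\mathcal D_\theta$ is generated as follows.

1. With probability $1-4\epsilon$, output $(\star,1)$.
2. Otherwise, choose $j$, a line $a$ and a sign $y$, uniformly and independently.
3. Independently for each $p\in a$ and $i\in[b]$, set $u_{p,i}=y\cdot\mathrm{sgn}(\theta_{j,p,i})$ with probability $\sin^2\phi(\theta_{j,p,i})$, and set $u_{p,i}=0$ otherwise.
4. If all blocks are legal, output $((j,a,u),y)$. If not, output $(\star,1)$.

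Each $\mathcal D_\theta$ is realized by $c_\theta$. A coordinate of $\theta$ is erased as it passes through zero, so the distribution changes continuously even when the concept changes. Let $\mu$ be the standard Gaussian measure on the space of $\theta$. The next two lemmas are proved in Appendix D.

**Lemma 4.1 (Nearby Parameters).** For all $\theta,\theta'$,
$$d_{\mathrm{TV}}(\mathcal D_\theta^n,\mathcal D_{\theta'}^n)^2\le\frac{1000\,\epsilon n}{wq}\|\theta-\theta'\|^2 .$$

**Lemma 4.2 (Each Classifier Fits Few Parameters).** For every $h:X\to\{\pm1\}$,
$$\mu\{\theta:\mathrm{err}_{\mathcal D_\theta}(h)\le\epsilon\}\le e^{-0.08wq}.$$

**Proposition 4.3 (Hardness of the Partial Class).** Let $wq$ be sufficiently large, $\epsilon\le1/4$ and $\delta\le\rho\le1/12$. Every $\rho$-replicable learner for $\mathcal C_{w,q}$ with error $\epsilon$ and failure probability $\delta$ needs $\Omega(w^2q^2\epsilon^{-1}\rho^{-2})$ samples.

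*Proof.* Identify each output with the classifier it defines on $X$. For a random string $r$, let
$$G_{r,h}=\Big\{\theta:\ \Pr_{S\sim\mathcal D_\theta^n}[\mathcal A(S,r)=h]\ge\tfrac34\ \text{ and }\ \mathrm{err}_{\mathcal D_\theta}(h)\le\epsilon\Big\}.$$
Draw $r$ and $\theta\sim\mu$. If no output has conditional probability at least $3/4$, then two executions disagree with conditional probability at least $1/4$. This case therefore has probability at most $4\rho$. The case in which such an output exists but has error above $\epsilon$ has probability at most $4\delta/3$. So we can fix $r$ for which the sets $G_h=G_{r,h}$ satisfy
$$\sum_h\mu(G_h)\ge1-6\rho .$$

If $\theta\in G_h$ and $\theta'\in G_{h'}$ with $h\ne h'$, then $d_{\mathrm{TV}}(\mathcal D^n_\theta,\mathcal D^n_{\theta'})\ge1/2$. By Lemma 4.1, the open $\Delta$-neighborhoods of the sets $G_h$ are disjoint, where
$$\Delta=\tfrac12\sqrt{\frac{wq}{4000\,\epsilon n}} .$$

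Let $\Phi$ be the standard normal distribution function, and define $t$ by $\Phi(-t)=e^{-0.08wq}$. For large $wq$, we have $t\ge2$ and $t=\Theta(\sqrt{wq})$. Lemma 4.2 gives $\mu(G_h)\le\Phi(-t)$ for every $h$.

Put $s=\min\{\Delta,t\}$. By Proposition A.6, the $s$-neighborhood of $G_h$ has measure at least $e^{st/2}\mu(G_h)$. Summing over $h$ gives $e^{st/2}(1-6\rho)\le1$, and hence
$$st\le24\rho\le2<t^2 .$$
It follows that $s=\Delta$ and $\Delta t\le24\rho$. Solving for $n$ proves the claim. ∎

**Adding the Symmetry.** We place the elements of $X$ at random unit vectors. No orthogonal map can send many of these vectors close to *other* vectors of the collection, so rotations create few new labelings. This is the content of the next lemma, whose proof is also in Appendix D.

**Lemma 4.4 (Rigid Embedding).** Let $G$ be a subgroup of $O(d)$ and let $8\le k\le d$. Let $\mathcal M$ be a finite set of $k\times k$ matrices such that the top-left $k\times k$ block of every element of $G$ is within $1/8$, in operator norm, of a member of $\mathcal M$. Let $\mathcal C$ be a partial class of VC dimension at most $w$ on a set $X$ with $|X|\le e^{k/8}$.

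Then there are distinct unit vectors $(\xi_x)_{x\in X}$ and a $G$-invariant class $\mathcal F$ of 1-Lipschitz functions on $B^d$ such that:

1. For every $c\in\mathcal C$, some $f\in\mathcal F$ has $f(\xi_x)=c(x)/8$ for all $x\in X$.
2. For every $\gamma>0$, we have $\mathrm{VC}_\gamma(\mathcal F)=O(w+1+k^{-1}\ln|\mathcal M|)$.

By the first property, a learner for $\mathcal F$ at margin $1/8$ gives a learner for $\mathcal C$ with the same guarantees.

**Proof of Theorem 1.5.** Take $G=O(d)$ and $k=w=\lfloor c_0v\rfloor$, for a small constant $c_0$. The $k\times k$ matrices of operator norm at most one have a $(1/8)$-net $\mathcal M$ of size at most $17^{k^2}$. By (4.1) and Bertrand's postulate, there is a prime $q=\Theta(k/\log k)$ for which $|X|\le e^{k/8}$.

Apply Lemma 4.4 to $\mathcal C_{w,q}$. The resulting class has margin dimension $O(k)$, which is at most $v$ if $c_0$ is small enough. Since $wq=\Theta(v^2/\log v)$, Proposition 4.3 gives the bound. ∎

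**Proof of Theorem 1.6.** Let $G=\mathcal M$ be the group of signed permutations, so that $\ln|\mathcal M|=O(d\log d)$. Take $k=d$, $w=\lceil\ln d\rceil$ and a prime $q=\Theta(d/\log d)$ for which $|X|\le e^{d/8}$. Lemma 4.4 gives margin dimension $O(\log d)$, and Proposition 4.3 applies with $wq=\Theta(d)$. ∎

## 5 Private and Online Learning

This section proves Theorem 1.7.

**Private Learning.** Form $\mathcal H_A$ as in Algorithm 1. With probability at least $1-\delta/2$, it contains a classifier of error at most $\epsilon/4$. It is independent of the data, so Proposition A.7(1) and (2.1) give the upper bound.

For the lower bound, suppose that a $(1,n^{-C})$-private algorithm learns the class of Theorem 1.5 from $n$ samples, with error $1/4$ and failure probability $0.01$. Restricting its inputs and outputs to the points $\xi_x$ makes its range finite. Proposition A.7(2) then gives a $0.01$-replicable learner for $\mathcal C_{w,q}$ with $\widetilde O(n^2)$ samples. Proposition 4.3 forces $n=\widetilde\Omega(v^2)$.

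**Online Learning.** The optimal deterministic mistake bound of a partial class equals its Littlestone dimension [Lit88, AHHM21]. Consider a complete mistake tree of depth $N$ in which every root-to-leaf path has margin $\tau$. Apply Lemma 2.2 with $\delta=1/2$ to each path. By averaging, for some $A$, at least half of the paths are labeled correctly by members of $\mathcal H_A$. Each classifier agrees with exactly one path. Hence
$$(N-1)\ln2\le\Gamma(N,1/2),$$
and (2.1) gives $N=\widetilde O(v^2/\eta^2)$.

For the lower bound, take $k$ disjoint ordered sets of size $2^{\lfloor k/16\rfloor}$, with an independent threshold on each. This class has VC dimension $k$ and Littlestone dimension at least $k\lfloor k/16\rfloor$. For large $k$, its domain has size at most $e^{k/8}$. Lemma 4.4, with $G=O(d)$ and $k=\lfloor c_0v\rfloor$, gives a rotation-invariant class of margin dimension at most $v$ that forces $\Omega(v^2)$ mistakes. ∎

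## 6 Conclusion

Dimension-independent replicability follows from margin and rotational symmetry alone. Under these assumptions, ordinary, online, private and replicable learning have polynomially related complexities, with worst-case exponents $1$, $2$, $2$ and $4$ in the margin dimension.

Three questions remain. The first is the optimal dependence on the margin gap $\eta$. The second is whether the exponent $4$ improves when $v$ is replaced by the larger fat-shattering dimension, which our lower bound does not control. The third is which classes admit a polynomial-time version of Algorithm 1.

## A Deferred Tools

**Proposition A.1 (Gaussian Matrices [DS01]).** Let $s\le k$. With probability at least $1-2e^{-kt^2/2}$, all singular values of a $k\times s$ matrix with independent $\mathcal N(0,1/k)$ entries are within $\sqrt{s/k}+t$ of $1$.

**Proposition A.2 (One-Inclusion Predictor [HLW94, AHHM21]).** Suppose $\mathrm{VC}_\gamma(\mathcal F)\le v$ with $\gamma>0$, and let $\mathcal Z\subset B^d$ be finite. There is a map $T\mapsto g_T$ from $(\mathcal Z\times\{\pm1\})^m$ to classifiers on $\mathcal Z$ with the following property. Take any $m+1$ labeled points of $\mathcal Z$ with margin $\gamma$, repetitions allowed, and order them uniformly at random. The predictor built from the first $m$ mislabels the last with probability at most $v/(m+1)$.

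This is the result of [HLW94], applied to the labelings of the $m+1$ points that have margin $\gamma$. Those labelings form a total class of VC dimension at most $v$.

**Proposition A.3 (Correlated Sampling [Hol07]).** For a finite set $\Omega$, there is a map $\mathrm{CS}(P,r)$ such that, for all distributions $P,Q$ on $\Omega$, the output $\mathrm{CS}(P,r)$ has law $P$ and $\Pr_r[\mathrm{CS}(P,r)\ne\mathrm{CS}(Q,r)]\le2d_{\mathrm{TV}}(P,Q)$.

**Proposition A.4 (Square-Root Concentration [Oka59]).** If $\hat p$ is the mean of $n$ independent Bernoulli$(p)$ variables, then $\Pr[|\sqrt{\hat p}-\sqrt p|\ge t]\le2e^{-nt^2}$.

**Proposition A.5 (Limited Overlap).** Let $Y_1,\dots,Y_R\in[0,1]$ be functions of independent random variables, each of which affects at most $\kappa$ of the $Y_i$. Their average $\bar Y$ satisfies $\Pr[\bar Y\le\mathbf E\bar Y-t]\le e^{-2t^2R/\kappa}$.

*Proof.* Finner's inequality [Fin92], followed by Hoeffding's lemma, gives
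$$\mathbf E\prod_ie^{s(\mathbf EY_i-Y_i)}\le\prod_i\big(\mathbf E\,e^{s\kappa(\mathbf EY_i-Y_i)}\big)^{1/\kappa}\le e^{Rs^2\kappa/8}.$$
Apply Markov's inequality with $s=4t/\kappa$. ∎

**Proposition A.6 (Gaussian Expansion).** If $\mu(G)\le\Phi(-t)$ and $0<s\le t$, then the open $s$-neighborhood of $G$ has measure at least $e^{st/2}\mu(G)$.

*Proof.* We may assume that $\mu(G)=\Phi(-t')>0$, with $t'\ge t$. By Gaussian isoperimetry [Bor75], the neighborhood has measure at least
$$\Phi(-t'+s)=\int_{t'}^\infty\Phi'(z)\,e^{sz-s^2/2}\,dz\ge e^{st/2}\,\Phi(-t').\qquad∎$$

**Proposition A.7 (Privacy).**

1. [KLNRS11, BNS13] For finite $\mathcal H$ and $\alpha\le1$, there is an $(\alpha,0)$-private algorithm that uses $O(\alpha^{-1}\epsilon^{-1}\ln(2|\mathcal H|/\delta))$ samples and achieves error $\epsilon$ with probability $1-\delta$ whenever some member of $\mathcal H$ has error at most $\epsilon/4$.
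2. [BGH+23, Corollary 3.18, with amplification by subsampling] For a sufficiently large constant $C$ and $n\ge2$, an $n$-sample $(1,n^{-C})$-private algorithm with finite range yields a $0.01$-replicable algorithm that uses $\widetilde O(n^2)$ samples and has the same accuracy and confidence.

## B Details for Section 2

**Proof of Lemma 2.1.** If $A=I$, take $U_I=I$. Otherwise, fix a nonempty $I$ and let $V=\mathrm{span}\{x_i:i\in I\}$. In an orthonormal basis of $V$, the restriction $A|_V$ is a Gaussian matrix with at most $m+1$ columns. For large $C_0$, we have $\sqrt{(m+1)/k}\le\eta/4$.

By Proposition A.1, the singular values of $A|_V$ are within $\eta/2$ of $1$, except with probability $2e^{-k\eta^2/32}$. There are at most $N^{m+1}$ choices of $I$. For large $C_0$, the conclusion therefore holds for all of them with probability at least $1-\delta$.

Replace the singular values of $A|_V$ by $1$. This gives an isometry $U_I:V\to\mathbb R^k\subseteq\mathbb R^d$ with $\|Ax_i-U_Ix_i\|\le\eta/2$ for $i\in I$. Extend it to an element of $O(d)$. Since $U_Ix_i\in B^k$, projecting $Ax_i$ onto $B^k$ does not increase its distance from $U_Ix_i$. Rounding to $\mathcal Z$ adds at most $\eta/2$. ∎

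**Proof of Lemma 2.2.** Let $f\in\mathcal F$ satisfy $y_if(x_i)\ge\tau$ for all $i$, and condition on the event of Lemma 2.1. For $|I|\le m+1$, the function $f\circ U_I^{-1}$ belongs to $\mathcal F$. By the Lipschitz property,
$$y_i\,f(U_I^{-1}\psi(x_i))\ge y_if(x_i)-\eta\ge\tau-\eta\qquad(i\in I).$$
Thus any $m+1$ of the examples $(\psi(x_i),y_i)$ have margin $\tau-\eta$.

Let $P$ be any distribution on $[N]$, and draw $m+1$ independent indices from it. By exchangeability and Proposition A.2, the predictor built from the first $m$ projected examples errs on the last with probability at most $v/(m+1)<1/3$. So for every $P$, some $g_T\circ\psi$ has error at most $1/3$ under $P$.

By the minimax theorem, there is a distribution over $T$ under which each of the $N$ examples is mislabeled with probability at most $1/3$. Draw $T_1,\dots,T_J$ independently from it. By Hoeffding's inequality, at least half of the predictors err on a given example with probability at most $e^{-J/18}\le1/(2N)$. Hence some choice of $T_1,\dots,T_J$ gives a majority that is correct on every example. ∎

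**Proof of Lemma 2.3.** We may assume that $\mathrm{opt}_\tau+\epsilon<1$. Choose $f$ with $\Pr[yf(x)<\tau]\le\mathrm{opt}_\tau+\epsilon$, and let $\mathcal D'$ be $\mathcal D$ conditioned on $yf(x)\ge\tau$. Draw $N$ examples from $\mathcal D'$, independently of $A$.

By Lemma 2.2, some $h\in\mathcal H_A$ is consistent with these examples, except with probability $\delta$. The probability that a member with $\mathcal D'$-error above $\epsilon$ is consistent is at most $|\mathcal H_A|e^{-\epsilon N}\le\delta$. So with probability at least $1-2\delta$, the family contains a classifier of $\mathcal D'$-error at most $\epsilon$. This event depends only on $A$. The $\mathcal D$-error of that classifier is at most $\mathrm{opt}_\tau+2\epsilon$. ∎

## C Details for Algorithm 1

**Proof of Lemma 3.1.** Put $\zeta_h=\sqrt{\mathrm{err}_S(h)}-\sqrt{\mathrm{err}(h)}$, and let $P(h)\propto\exp(-\lambda\sqrt{\mathrm{err}(h)})$. Then $P_S(h)=P(h)e^{-\lambda\zeta_h}/Z$, where $Z=\mathbf E_{h\sim P}\,e^{-\lambda\zeta_h}$. The triangle inequality gives
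$$2d_{\mathrm{TV}}(P_S,P)\le|Z-1|+\mathbf E_{h\sim P}|e^{-\lambda\zeta_h}-1|\le2\,\mathbf E_{h\sim P}|e^{-\lambda\zeta_h}-1| .$$
For each fixed $h$, Proposition A.4 and $n\ge\lambda^2$ imply
$$\mathbf E_S\big[e^{\lambda|\zeta_h|}-1\big]\le2\lambda\int_0^\infty e^{\lambda t-nt^2}dt\le2\lambda\, e^{\lambda^2/(4n)}\sqrt{\pi/n}\le\frac{5\lambda}{\sqrt n}.$$
Hence $\mathbf E\,d_{\mathrm{TV}}(P_S,P_{S'})\le10\lambda/\sqrt n$. By Proposition A.3, two executions disagree with probability at most $20\lambda/\sqrt n\le\rho$.

For accuracy, the output satisfies $\sqrt{\mathrm{err}_S(h)}\le\min_{h'}\sqrt{\mathrm{err}_S(h')}+\sqrt\epsilon/2$, except with probability $|\mathcal H|e^{-\lambda\sqrt\epsilon/2}=\delta/4$. Also, $|\zeta_{h'}|\le\sqrt\epsilon/4$ for all $h'$, except with probability $2|\mathcal H|e^{-n\epsilon/16}\le\delta/2$. Together these give the claim. ∎

## D Details for Section 4

**Proof of Lemma 4.1.** Let $H^2(P,Q)=1-\sum_z\sqrt{P(z)Q(z)}$. This quantity is subadditive over products, is jointly convex, and does not increase under processing. It also satisfies $d_{\mathrm{TV}}^2\le2H^2$.

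Fix $(j,a,y)$, and consider one entry of $u$ under the parameter values $t$ and $t'$. The two laws of this entry satisfy
$$1-H^2=\cos\phi(t)\cos\phi(t')+\max\{0,\sin\phi(t)\sin\phi(t')\}\ge\cos(\phi(t)-\phi(t')).$$
Thus $H^2\le\frac12(5\pi)^2(t-t')^2\le125(t-t')^2$.

A sample uses a given coordinate of $\theta$ with probability
$$\frac{4\epsilon}{w}\cdot\frac{q+1}{q^2+q+1}\le\frac{4\epsilon}{wq}.$$
Step 4 of the sampler does not depend on $\theta$. Therefore $H^2(\mathcal D_\theta,\mathcal D_{\theta'})\le500\,\epsilon\|\theta-\theta'\|^2/(wq)$. Subadditivity over the $n$ samples completes the proof. ∎

**Proof of Lemma 4.2.** Given $j$, $a$ and $\theta$, let $Y_{j,a}(\theta)$ be the probability that all blocks of $u$ are legal and $h(j,a,u)\ne y$. Let $\bar Y$ be the average over $j$ and $a$. Then $\mathrm{err}_{\mathcal D_\theta}(h)\ge4\epsilon\bar Y(\theta)$.

Now let $\theta\sim\mu$. An entry of $u$ can be zero only if the corresponding coordinate of $\theta$ lies in $(-0.1,0.1)$. This has probability at most $0.08$, independently across coordinates. A block is therefore illegal with probability at most
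$$2^b(0.08)^{b/2}\le e^{-b/2}\le\frac1{10(q+1)}.$$
So all $q+1$ blocks are legal with probability at least $0.9$. Since $\theta$ and $-\theta$ have the same law, $u$ is independent of $y$. Hence $\mathbf E\,Y_{j,a}\ge0.45$.

There are $w(q^2+q+1)$ variables $Y_{j,a}$, and each coordinate of $\theta$ affects at most $q+1$ of them. Proposition A.5 with $t=0.2$ gives $\mu\{\bar Y\le1/4\}\le e^{-0.08wq}$. ∎

**Proof of Lemma 4.4.** *Choosing the vectors.* Draw the $\xi_x$ independently and uniformly from $\{\pm k^{-1/2}\}^k$. For fixed $z\in\mathbb R^k$, the event $\|\xi_x-z\|\le1/2$ forces $z\ne0$ and $\langle\xi_x,z/\|z\|\rangle\ge\sqrt3/2$. By Hoeffding's inequality, it has probability at most $e^{-3k/8}$.

Put $s=\lceil8(\ln|\mathcal M|+1)/k\rceil$, and consider two properties.

- **(a)** $\|\xi_x-\xi_{x'}\|>1/2$ whenever $x\ne x'$.
- **(b)** There is no $M\in\mathcal M$ with $2s$ distinct elements $x_1,x_1',\dots,x_s,x_s'$ such that $\|M\xi_{x_i}-\xi_{x'_i}\|\le1/2$ for all $i$.

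Property (a) fails with probability at most $|X|^2e^{-3k/8}\le e^{-k/8}\le1/e$. In (b), the $s$ events are independent because the elements are distinct. So (b) fails with probability at most $|\mathcal M|e^{-sk/8}\le1/e$. Fix vectors that have both properties.

*Defining the class.* Let
$$f_c(z)=\sum_{x\in X}c(x)\max\{0,\tfrac18-\|z-\xi_x\|\},\qquad\mathcal F=\{f_c\circ U:c\in\mathcal C,\ U\in G\}.$$
By (a), the summands have disjoint supports. Hence $f_c$ is 1-Lipschitz and $f_c(\xi_x)=c(x)/8$.

*Bounding the dimension.* Suppose that every labeling of $z_1,\dots,z_m$ has margin $\gamma>0$. For each $y\in\{\pm1\}^m$, there are then $U_y\in G$, $c_y\in\mathcal C$ and $x^y_1,\dots,x^y_m\in X$ with
$$\|U_yz_i-\xi_{x^y_i}\|<\tfrac18\quad\text{and}\quad c_y(x_i^y)=y_i\qquad(i\in[m]).$$
For $i\ne i'$, a labeling with $y_i\ne y_{i'}$ shows, by (a), that $\|z_i-z_{i'}\|>1/4$. Consequently $x^y_1,\dots,x^y_m$ are distinct for every $y$.

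Let $x_i=x_i^{\mathbf 1}$ be the elements chosen for the all-ones labeling. Fix any $y$, and put $W=U_yU_{\mathbf 1}^{-1}\in G$. Then $\|W\xi_{x_i}-\xi_{x_i^y}\|<1/4$ for all $i$. Project onto $\mathbb R^k$, and replace the top-left block of $W$ by a nearby $M\in\mathcal M$. This gives
$$\|M\xi_{x_i}-\xi_{x_i^y}\|<\tfrac38\qquad(i\in[m]).$$

Consider the pairs $(x_i,x_i^y)$ with $x_i\ne x_i^y$. Each shares an element with at most two of the others. If there were $3s$ such pairs, a greedy choice would give $s$ disjoint ones, contradicting (b). So $c_y(x_i)=y_i$ for all but at most $3s$ indices $i$.

We may assume that $m\ge3s$. Every $y\in\{\pm1\}^m$ is now determined by a set of $3s$ indices, the values of $y$ on that set, and a $\pm1$ labeling of the remaining $x_i$ by a member of $\mathcal C$. For a fixed set of indices, these labelings form a total class of VC dimension at most $w$. The Sauer–Shelah lemma gives
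$$2^m\le\binom m{3s}\,2^{3s}\sum_{i\le w}\binom mi .$$
Therefore $m=O(s+w)=O(w+1+k^{-1}\ln|\mathcal M|)$. ∎
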